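# Kernel Sliced Inverse Regression: A Sharp Lower Bound on the Generic Rank

Claude

*Autonomous unpublished manuscript*

Under the linear design condition, kernel sliced inverse regression (KSIR) finds at most $d$ directions in a model with $d$ indices. We determine how much of this conclusion can survive without the condition. For any compactly supported design in $\mathbb R^p$ and any Lipschitz feature map of dimension $D$, the inverse regression operator of a generic $d$-index model with additive noise has rank at least $\min\{1,d/(p+1)\}D$. We find the smallest possible generic rank exactly, for all $D$, $p$, and $d$. For every bounded kernel of infinite feature dimension, the generic rank is infinite. Consequently, when $D>H(p+1)$ in these settings, regularized KSIR with $H$ slices does not converge uniformly to a generic regression function observed in Gaussian noise, for almost every fixed slicing and any tuning.

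## 1. Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a few indices $S(X)\in\mathbb R^d$ that retain its information about a response $Y$:

$$Y\perp\!\!\!\perp X\mid S(X).\tag{1}$$

Sliced inverse regression [1] estimates linear indices from the curve $\mathbb E(X\mid Y)$. Kernel sliced inverse regression (KSIR) [2, 3] applies the same idea to a feature map $\phi$. It estimates indices $\langle\beta_j,\phi(X)\rangle$ by solving

$$\Gamma\beta=\lambda\Sigma\beta,\qquad \Sigma=\operatorname{cov}[\phi(X)],\quad \Gamma=\operatorname{cov}[\mathbb E(\phi(X)\mid Y)].\tag{2}$$

Wu, Liang, and Mukherjee [4] proved that the rank $d_\Gamma$ of $\Gamma$ is at most $d$ (their Theorem 3), and used this to show that regularized KSIR is consistent (their Theorem 9). They assume a bounded kernel and the *linear design condition*, which says that the regression of the features on the true indices is linear.

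This condition involves the unknown directions. One would therefore like a kernel and a design that keep $d_\Gamma$ small for all directions, even if somewhat larger than $d$. The closest earlier result is that of Eaton [5]: the condition holds for every single direction only if the features are elliptically distributed. For Lipschitz features of dimension greater than $p+1$, this yields some single index model with $d_\Gamma\ge2$. It leaves open whether the rank could stay bounded as the feature dimension grows. Approximate linearity in high dimensions [6] is cited in [4] in support of the condition, but the refinements of that result in [7, 8] assume a density on the feature space, which such features do not have.

Other work avoids the condition by reweighting the design [9] or changing the estimator [10]. If the feature space is dense in $L^2$, the population directions are functions of the indices without any linearity, and in additive noise models they exhaust such functions [11]. Recent convergence rates for dense feature spaces assume that the regression operator has rank $d$ [12]. We know of no earlier lower bound on the rank that grows with the feature dimension and applies to general kernels and designs.

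In this paper we prove such a bound and show that it is exact. With $D$ Lipschitz features of a bounded predictor, a generic single index model has $d_\Gamma\ge\lceil D/(p+1)\rceil$, and a smooth kernel attains this value. We also treat several indices and infinite dimensional feature spaces, and we show that regularization does not remove the resulting error.

## 2. Mercer Kernels and the Inverse Regression Space

Let $X$ have law $P$, which we call the design. Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$ be a continuous kernel whose feature map takes values in a separable Hilbert space. As in [4], the following is assumed throughout.

**Assumption 1.** There is $M<\infty$ such that $k(X,X)\le M$ almost surely.

Put $Z=\phi(X)-\mathbb E\phi(X)$. Let $K$ be the support of the law of $Z$, and let $\mathcal H$ be the closed linear span of $K$. We call $D=\dim\mathcal H$ the *feature dimension* and assume $D\ge1$. Directions orthogonal to $\mathcal H$ give constant indices, so we work in $\mathcal H$, where $\Sigma$ is injective. We write $\|\beta\|_\infty=\sup_{z\in K}|\langle\beta,z\rangle|$.

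The finite dimensional results need one more condition, for an integer $q\ge0$.

**Assumption 2.** $D<\infty$, and $K$ has zero $(q+1)$-dimensional Hausdorff measure.

When $D<\infty$, this holds with $q=p$ if $P$ has compact support and $\phi$ is Lipschitz on it. If that support lies on a smooth submanifold, $q$ may be taken to be the dimension of the submanifold. No density is required.

For $B=(\beta_1,\ldots,\beta_d)\in\mathcal H^d$, consider the model

$$Y=F(S,\varepsilon),\qquad S=(\langle\beta_1,Z\rangle,\ldots,\langle\beta_d,Z\rangle),\tag{3}$$

with $\varepsilon$ independent of $X$. Define the *inverse regression space*

$$\mathcal E(B)=\overline{\operatorname{span}}\{\mathbb E[Z\psi(S)]:\psi\text{ bounded and Borel}\}.\tag{4}$$

The linear design condition states that $\mathbb E(Z\mid S)$ is linear in $S$, and so implies $\dim\mathcal E(B)\le d$.

A property holds for a *generic* point of a Banach space if it holds outside the zero sets of countably many nonzero continuous polynomials. The exceptional set is then meagre, and in finite dimensions it is Lebesgue null.

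Since $S$ is bounded, monomials $\psi$ suffice in (4). Thus $\mathcal E(B)$ is the closed span of countably many vectors depending polynomially on $B$. Their Gram determinants show that, for generic $B$,

$$\dim\mathcal E(B)=r_d:=\sup_{B'\in\mathcal H^d}\dim\mathcal E(B').\tag{5}$$

We call $r_d$ the *generic rank*. It depends only on the kernel and the design. The name is justified by the next proposition, proved in Appendix A; compare [11, Proposition 1].

**Proposition 3.** *Fix $B$, and let $Q\subset\mathbb R^d$ be the support of $S$.*

(i) *In every model* (3), *the range of $\Gamma$ lies in $\mathcal E(B)$.*

(ii) *If $d=1$ and $Y=G(S)+\varepsilon$ with $G$ continuous and strictly monotone, then $d_\Gamma=\dim\mathcal E(B)$, whatever the law of $\varepsilon$.*

(iii) *For any $d$, the same equality holds for $Y=G(S)+\varepsilon$ with generic $G\in C(Q)$.*

Hence $d_\Gamma\le r_d$ is the best bound valid for all models (3), and generic additive noise models attain it. The question is how small $r_d$ can be.

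## 3. Lower Bounds for Kernel Sliced Inverse Regression

### 3.1. Finite Dimensional Feature Spaces

Write $D=a(q+1)+b$ with integers $a\ge0$ and $0\le b\le q$, and define

$$R(D,q,d)=a\min\{d,q+1\}+\min\{d,b\}.\tag{6}$$

**Theorem 4.** *Under Assumptions 1 and 2, for every $d\ge1$,*

$$r_d\ \ge\ R(D,q,d)\ \ge\ \min\Big\{1,\frac d{q+1}\Big\}D.\tag{7}$$

*In particular, $r_1\ge\lceil D/(q+1)\rceil$.*

Section 4.1 shows that $R(D,q,d)$ cannot be increased for any values of its arguments. Theorem 4 follows from a spanning property, whose proof is in Appendix B.

**Theorem 5.** *Under Assumptions 1 and 2, for generic $(\beta_0,\ldots,\beta_q)\in\mathcal H^{q+1}$,*

$$\mathcal E(\beta_0)+\cdots+\mathcal E(\beta_q)=\mathcal H.\tag{8}$$

To deduce Theorem 4, let $\rho(d)$ be the maximal, and hence generic, dimension of $\mathcal E(\beta_1)+\cdots+\mathcal E(\beta_d)$, with $\rho(0)=0$. Then $r_d\ge\rho(d)$, and (8) settles the case $d\ge q+1$.

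Put $\Delta_i=\rho(i)-\rho(i-1)$. Choose $\beta_1,\ldots,\beta_{i+1}$ so that every subfamily attains its maximal dimension. Then $\mathcal E(\beta_{i+1})$ has dimension $\Delta_{i+1}$ modulo the first $i$ spaces, and dimension $\Delta_i$ modulo the first $i-1$. Hence $\Delta_{i+1}\le\Delta_i$.

Now let $d\le q$. If $\Delta_d\ge a+1$, then $\rho(d)\ge ad+d$. Otherwise $\Delta_i\le a$ for $i>d$, and $\rho(d)\ge D-a(q+1-d)=ad+b$. This proves the first inequality in (7). The second follows from $\min\{d,b\}\ge db/(q+1)$.

*Remark 6.* The gradients of the moments $\beta\mapsto\mathbb E\langle\beta,Z\rangle^j$ span $\mathcal E(\beta)$. Theorem 4 therefore says that at least $D/(q+1)$ of these polynomials are algebraically independent. The ratio is familiar from secant varieties and Terracini's lemma [13], which suggested (8). Here, however, $K$ need not be algebraic or smooth.

### 3.2. Infinite Dimensional Feature Spaces

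In infinite dimensions, boundedness alone suffices; see Appendix C.

**Theorem 7.** *Under Assumption 1, if $D=\infty$, then $r_d=\infty$ for every $d\ge1$.*

For feature spaces dense in $L^2(P)$, infinite rank is implicit in [11]. Theorem 7 needs no such denseness, and its proof applies to any bounded random element of a separable Hilbert space. Boundedness cannot be replaced by finiteness of all moments, since a Gaussian element has $r_1=1$.

### 3.3. Inconsistency of Regularized KSIR

Take $n$ independent observations and divide the responses into $H\ge2$ slices at fixed cut points $c_1<\cdots<c_{H-1}$. Let $\widehat\Sigma$ be the sample covariance of the features and $\widehat\Gamma$ their between-slice covariance. The ridge and Tikhonov estimators of [4] are the leading eigenvectors of

$$\widehat T^{(1)}_s=(\widehat\Sigma+sI)^{-1}\widehat\Gamma,\qquad \widehat T^{(2)}_s=(\widehat\Sigma^2+sI)^{-1}\widehat\Sigma\widehat\Gamma.\tag{9}$$

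One might hope that the true direction can still be found among their linear combinations. A large rank rules this out.

**Theorem 8.** *Let Assumption 1 hold. Suppose that $D=\infty$, or that Assumption 2 holds with $D>H(q+1)$. Let*

$$Y=\langle\beta,Z\rangle+\varepsilon,\qquad\varepsilon\sim N(0,\sigma^2),\quad\sigma>0.\tag{10}$$

*For generic $\beta$ and Lebesgue almost every choice of cut points, there is $\delta>0$ such that, almost surely, for $e=1,2$,*

$$\liminf_{n\to\infty}\ \inf_{s>0}\ \inf_{\widehat\beta\in\operatorname{range}\widehat T_s^{(e)}}\|\widehat\beta-\beta\|_\infty\ge\delta.\tag{11}$$

The proof is in Appendix D. The bound holds even if $s$ and the linear combination are chosen with knowledge of $\beta$. When $D<\infty$, equivalence of norms gives the same conclusion in $L^2(P)$.

## 4. Application to Specific Kernels

### 4.1. Kernels Attaining the Bound

**Theorem 9.** *For all integers $p,D\ge1$, there are a $C^\infty$ kernel on $\mathbb R^p$ and a compactly supported design with bounded density, of feature dimension $D$, such that $r_d=R(D,p,d)$ for every $d$.*

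*Proof.* Write $D=a(p+1)+b$ with $0\le b\le p$. Decompose $\mathbb R^D$ into coordinate blocks $V_1,\ldots,V_a$ of dimension $p+1$ and a block $V_{a+1}$ of dimension $b$. Let $\iota_i:\mathbb R^{p+1}\to V_i$ keep the first $\dim V_i$ coordinates. The map

$$\omega(u)=\Big(\cos|u|,\ \frac{\sin|u|}{|u|}\,u\Big),\qquad u\in\mathbb R^p,\tag{12}$$

is smooth. If $U$ has density proportional to $(\sin|u|/|u|)^{p-1}$ on $|u|\le\pi$, then $\omega(U)$ is uniform on the unit sphere of $\mathbb R^{p+1}$.

Choose points $x_1,\ldots,x_{a+1}$ more than $4\pi$ apart. Let $\chi$ be smooth, equal to one on $|u|\le\pi$, and zero on $|u|\ge2\pi$. Set

$$\phi(x)=\sum_i\chi(x-x_i)\,\iota_i\,\omega(x-x_i),\qquad X=x_J+U,\tag{13}$$

where $J$ is uniform on $\{1,\ldots,a+1\}$ and independent of $U$. Then $Z=\phi(X)$ is centered, its support spans $\mathbb R^D$, and its law is invariant under separate orthogonal transformations of the blocks.

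Given $B$, let $W_i$ be the projection of $\operatorname{span}(\beta_1,\ldots,\beta_d)$ onto $V_i$, and put $W=\bigoplus_iW_i$. The map equal to $I$ on $W$ and $-I$ on $W^\perp$ preserves the law of $Z$ and fixes every $\beta_j$. It therefore fixes every vector $\mathbb E[Z\psi(S)]$. Hence $\mathcal E(B)\subset W$, and $\dim W\le R(D,p,d)$. Theorem 4 gives the reverse inequality for $r_d$. ∎

Thus $R(D,p,d)$ is exactly the minimum of $r_d$ over compactly supported designs in $\mathbb R^p$ and Lipschitz feature maps of feature dimension $D$. The remaining case $q=0$ of Theorem 4 is trivially sharp, since $R(D,0,d)=D$.

### 4.2. Polynomial Kernels

A particular kernel can have a much larger generic rank. The following is proved in Appendix E.

**Proposition 10.** *Let $k(x,x')=(1+x^Tx')^m$ with $m\ge2$. Suppose that the support of $P$ is compact and has nonempty interior, so that $D=\binom{p+m}{m}-1$.*

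(i) *The generic rank satisfies $r_1\ge D-p(p+1)$.*

(ii) *Suppose also that $p\ge2$ and $P$ has a density. For generic $\beta$, the variate $\langle\gamma,Z\rangle$ is almost surely a function of $\langle\beta,Z\rangle$ only if $\gamma$ is a multiple of $\beta$.*

For example, $p=10$ and $m=4$ give $D=1000$. For every such design, a generic single index model with additive noise has at least $890$ nonzero population KSIR eigenvalues.

### 4.3. Gaussian Kernels and Low Rank Approximations

Theorem 7 applies to the Gaussian kernel whenever $P$ has infinite support. It also applies to the additive Gaussian kernel with normal design used in [4, Section 4.1], whose feature space is not dense in $L^2(P)$.

A reduced kernel of the kind used in [3] has the features $k(x,x_1),\ldots,k(x,x_N)$. Suppose that $k$ is Gaussian, the points $x_i$ are fixed and distinct, and the support of $P$ has nonempty interior. Then $D=N$. The features are smooth and vanish at infinity, so Assumption 2 holds with $q=p$ even for an unbounded design. Hence $r_1\ge N/(p+1)$.

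## 5. Discussion

Our results are compatible with the theorems of [4] and mark the limit of their extension. If $D=\infty$, or if Assumption 2 holds with $D>\max\{d,q+1\}$, then $r_d>d$, so the linear design condition is confined to exceptional directions. For generic directions, no choice of kernel or reweighting of the design satisfying Assumptions 1 and 2 brings $\dim\mathcal E(B)$ below (6). Theorem 7 also applies to functional SIR [17] when the predictor curves are bounded in norm and span an infinite dimensional space.

Two limitations should be kept in mind. First, we count nonzero eigenvalues and do not bound their size or the constant $\delta$ in (11). Approximate linearity may still make them small. Second, in a dense feature space the additional directions are functions of the true indices [11], so missing $\beta$ itself need not lose information. For polynomial kernels, Proposition 10(ii) shows that the additional directions are generically not of this kind.

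The design in Theorem 9 has disconnected support, and its kernel is not analytic. We do not know the smallest generic rank for connected supports or for analytic kernels.

## Appendices

### A. Proof of Proposition 3

A vector $\gamma$ lies in $\ker\Gamma$ exactly when $\mathbb E[\langle\gamma,Z\rangle\mid Y]=0$. For bounded Borel $\chi$, independence gives $\mathbb E[Z\chi(Y)]=\mathbb E[Z\psi(S)]$ with $\psi(t)=\mathbb E\chi(F(t,\varepsilon))$. Hence $\mathcal E(B)^\perp\subset\ker\Gamma$, which proves (i).

Let $Y=G(S)+\varepsilon$ with $G\in C(Q)$, and let $\gamma\in\ker\Gamma$. Then

$$\mathbb E\big[\langle\gamma,Z\rangle e^{itG(S)}\big]\,\mathbb Ee^{it\varepsilon}=0,\qquad t\in\mathbb R.\tag{A.1}$$

The second factor is nonzero near $t=0$, so all derivatives of the first vanish there. Consequently,

$$v_j(G):=\mathbb E[ZG(S)^j]\in(\ker\Gamma)^\perp,\qquad j\ge0.\tag{A.2}$$

In case (ii), polynomials in $G$ are dense in $C(Q)$, and hence in $L^1$ of the law of $S$. The vectors (A.2) therefore have closed span $\mathcal E(B)$.

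For (iii), fix a finite $r\le\dim\mathcal E(B)$. There is a Borel partition $A_0,\ldots,A_N$ of $Q$ for which the vectors $\mathbb E[Z1_{A_i}(S)]$ span at least $r$ dimensions. Each $1_{A_i}$ is a polynomial in $G_0=\sum_i i1_{A_i}$, so some $r$ of the vectors $v_j(G_0)$ are independent. Approximate $G_0$ in $L^1$ by continuous functions with values in $[0,N]$. It follows that the Gram determinant of these $r$ vectors $v_j(G)$ is a nonzero continuous polynomial on $C(Q)$. Outside its zero set, $d_\Gamma\ge r$. Taking all such $r$ proves (iii). ∎

### B. Proof of Theorem 5

#### B.1. Preliminaries

Identify $\mathcal H$ with $\mathbb R^D$, and let

$$h(\beta)=\max_{z\in K}\langle\beta,z\rangle.\tag{B.1}$$

This function is convex and Lipschitz. For $\beta\ne0$, the variable $\langle\beta,Z\rangle$ is centered and not almost surely zero, so $h(\beta)>0$.

Let $\Omega$ be the set where $h$ is differentiable. It has full measure, and $\nabla h$ is continuous on it. Moreover, $\beta\in\Omega$ exactly when the maximizer in (B.1) is unique, and that maximizer is then $\nabla h(\beta)$ [18].

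We use Alexandrov's theorem in the following form [19, Theorem 13.51]. For almost every $\beta\in\Omega$ there is a matrix $A(\beta)$, measurable in $\beta$, such that

$$\nabla h(\beta')=\nabla h(\beta)+A(\beta)(\beta'-\beta)+o(|\beta'-\beta|)\quad\text{as }\beta'\to\beta\text{ in }\Omega.\tag{B.2}$$

**Lemma B.1.** (i) *For every $\beta\in\Omega$, $\nabla h(\beta)\in\mathcal E(\beta)$.* (ii) *For almost every $\beta$, $\operatorname{rank}A(\beta)\le q$.*

*Proof.* (i) For $t>0$, the event $\langle\beta,Z\rangle>h(\beta)-t$ has positive probability, and the conditional mean of $Z$ on it belongs to $\mathcal E(\beta)$. As $t\to0$, this mean tends to the unique maximizer, because $K$ is compact.

(ii) For a set $I$ of $q+1$ coordinates, let $E_I$ be the set where $A(\beta)$ exists and is injective on $\mathbb R^I$. Let $L$ be a translate of $\mathbb R^I$. By (B.2), for each $\beta\in E_I\cap L$ there is an integer $N$ such that

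$$|\beta'-\beta|\le N|\nabla h(\beta')-\nabla h(\beta)|\quad\text{if }\beta'\in\Omega\cap L,\ |\beta'-\beta|<1/N.$$

Thus $E_I\cap L$ is a countable union of sets on which $\nabla h$ has a Lipschitz inverse. Each is a Lipschitz image of a subset of $K$, and so is null in $L$ by Assumption 2. By Fubini's theorem, every $E_I$ is null. ∎

#### B.2. A Rigidity Lemma

A *field* will mean a polynomial map $\mathbb R^D\to\mathbb R^D$. For fields $f,g$, write $\partial_fg=\sum_if_i\partial_ig$ and $[f,g]=\partial_fg-\partial_gf$. Define

$$\begin{aligned}\mathcal M&=\{f:\langle f,\nabla h\rangle=0\text{ almost everywhere}\},\\ \mathcal N&=\{f\in\mathcal M:\partial_if\in\mathcal M\text{ for }i=1,\ldots,D\}.\end{aligned}\tag{B.3}$$

By continuity, the identity defining $\mathcal M$ holds at every point of $\Omega$. Since $h$ is Lipschitz, $f\in\mathcal M$ exactly when $\sum_if_i\partial_ih=0$ as a distribution. Therefore $\mathcal M$ is closed under brackets and under multiplication by polynomials. In particular,

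$$\partial_vf\in\mathcal M\quad\text{for every }f\in\mathcal N\text{ and every field }v.\tag{B.4}$$

**Lemma B.2.** $\mathcal N=\{0\}$.

The proof adapts the classical fact that the null directions of a Hessian or second fundamental form have straight leaves [14, 15]. Since $h$ need not be smooth, we differentiate only the fields.

*Proof. Step 1: $\mathcal N$ is closed under $(f,g)\mapsto\partial_gf$.* Let $f,g\in\mathcal N$. By (B.4), $\partial_gf\in\mathcal M$. Moreover,

$$\partial_i(\partial_gf)=\partial_{\partial_ig}f+[g,\partial_if]+\partial_{\partial_if}\,g.\tag{B.5}$$

The first and third terms lie in $\mathcal M$ by (B.4), and the second is a bracket of members of $\mathcal M$. Hence $\partial_gf\in\mathcal N$.

*Step 2: a straight line tangent to $\mathcal N$.* Suppose that $\mathcal N\ne\{0\}$. Put $W(\beta)=\{f(\beta):f\in\mathcal N\}$, and let $c\ge1$ be the maximal dimension of these spaces. Choose $\beta_*$ and $f^1,\ldots,f^c\in\mathcal N$ whose values at $\beta_*$ are independent. Near $\beta_*$, these fields give a basis of $W(\beta)$. By Step 1, there are smooth functions $\gamma_{ij}^l$ near $\beta_*$ with

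$$\partial_{f^i}f^j=\sum_l\gamma_{ij}^lf^l.$$

Solve, for small $t$, the system

$$\dot\beta=\sum_j\alpha_jf^j(\beta),\qquad\dot\alpha_l=-\sum_{i,j}\gamma_{ij}^l(\beta)\alpha_i\alpha_j,\tag{B.6}$$

with $\beta(0)=\beta_*$ and $\alpha(0)=(1,0,\ldots,0)$. Differentiating the first equation gives $\ddot\beta=0$. Hence $\beta(t)=\beta_*+tw$, where $w=f^1(\beta_*)\ne0$.

The exterior product

$$w\wedge f^1(\beta_*+tw)\wedge\cdots\wedge f^c(\beta_*+tw)$$

is polynomial in $t$ and vanishes for small $t$, so it vanishes identically. The product of its last $c$ factors is a polynomial that is nonzero at $t=0$. Therefore

$$w\in W(\beta_*+tw)\quad\text{for all but finitely many }t\in\mathbb R.\tag{B.7}$$

*Step 3: $h$ is bounded on this line.* For any $\beta$, take a cluster point $z$ of $\nabla h(\beta')$ as $\beta'\to\beta$ in $\Omega$. Then $z\in K$, $\langle\beta,z\rangle=h(\beta)$, and $z\perp f(\beta)$ for every $f\in\mathcal M$. At $\beta=\beta_*+tw$ with $t$ as in (B.7), this gives $z\perp w$, and so

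$$h(\beta_*+tw)=\langle\beta_*,z\rangle\le h(\beta_*).$$

Dividing by $t$ and letting $t\to\infty$ yields $h(w)\le0$. This contradicts $w\ne0$. ∎

#### B.3. Completion of the Proof

The space $\mathcal E(\beta)$ is spanned by the values of the fields

$$g_j(\beta)=\mathbb E[Z\langle\beta,Z\rangle^j],\qquad j\ge1.\tag{B.8}$$

It suffices to prove (8) for one tuple, since some determinant formed from these fields is then a nonzero polynomial. Suppose instead that (8) fails for every tuple.

If a matrix $A$ has rank at most $q$, then $Au_1,\ldots,Au_q$ span its range for almost every $(u_1,\ldots,u_q)$. By Lemma B.1(ii) and Fubini's theorem, we can fix $u_1,\ldots,u_q$ such that

$$\operatorname{range}A(\beta)=\operatorname{span}\{A(\beta)u_1,\ldots,A(\beta)u_q\}\quad\text{for almost every }\beta.\tag{B.9}$$

For $t\ne0$, the vectors $g_j(\beta)$ and $t^{-1}\{g_j(\beta+tu_i)-g_j(\beta)\}$ lie in the proper subspace $\mathcal E(\beta)+\sum_i\mathcal E(\beta+tu_i)$. Letting $t\to0$ shows that every $D\times D$ determinant formed from the fields $g_j$ and $\partial_{u_i}g_j$ vanishes identically. These fields thus have rank less than $D$ over the rational functions of $\beta$. Clearing denominators gives a nonzero field $f$ with

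$$\langle f,g_j\rangle=\langle f,\partial_{u_i}g_j\rangle=0\quad\text{for all }i,j.\tag{B.10}$$

Differentiating the first identity and using the second gives $\langle\partial_{u_i}f,g_j\rangle=0$. By Lemma B.1(i), the fields $f$ and $\partial_{u_i}f$ all belong to $\mathcal M$.

Now expand the identity $\langle f,\nabla h\rangle=0$ on the dense set $\Omega$, using (B.2). For almost every $\beta$ and every $u\in\mathbb R^D$,

$$\langle\partial_uf(\beta),\nabla h(\beta)\rangle+\langle f(\beta),A(\beta)u\rangle=0.\tag{B.11}$$

For $u=u_i$, the first term vanishes, and hence so does the second. By (B.9), the second term then vanishes for every $u$, and hence so does the first. Thus $f\in\mathcal N$, contrary to Lemma B.2. ∎

### C. Proof of Theorem 7

Since $r_d\ge r_1$, it suffices to show that $r:=r_1<\infty$ implies $D<\infty$. Define $g_j$ by (B.8). Choose $\beta_*$ and $j_1,\ldots,j_r$ such that the vectors $g_{j_i}(\beta_*)$ form a basis of $V=\mathcal E(\beta_*)$. Put $\ell=1+\max_ij_i\ge2$. On $L^\ell\times V$, consider the continuous polynomial map

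$$\Psi(\xi,v)=\Big(\frac{\mathbb E(\langle\beta_*+v,Z\rangle+\xi)^{j_i+1}}{j_i+1}\Big)_{i=1}^r.\tag{C.1}$$

Its derivative in $v$ at $(0,0)$ is $v\mapsto(\langle v,g_{j_i}(\beta_*)\rangle)_i$, which is invertible. The implicit function theorem gives $\eta>0$ and a bounded $C^1$ map $v(\xi)$ on $\|\xi\|_{L^\ell}<\eta$, with $v(0)=0$. Along its graph, $\Psi$ is constant and the derivative in $v$ remains invertible.

Let $\gamma\in\mathcal H$ be such that $\xi=\langle\gamma,Z\rangle$ lies in this ball. Set

$$\beta(t)=\beta_*+t\gamma+v(t\xi),\qquad0\le t\le1.$$

The $r$ vectors $g_{j_i}(\beta(t))$ are independent, so by maximality of $r$ they span $\mathcal E(\beta(t))$. They are orthogonal to $\dot\beta(t)$ because $\Psi$ is constant. Hence $\dot\beta(t)\perp g_j(\beta(t))$ for every $j$, and every moment of $\langle\beta(t),Z\rangle$ is constant in $t$. In particular, $\|\beta(1)\|_\infty=\|\beta_*\|_\infty$, so

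$$\|\gamma\|_\infty\le2\|\beta_*\|_\infty+\sup_\xi\|v(\xi)\|_\infty.$$

By homogeneity, $\|\gamma\|_\infty\le C\|\langle\gamma,Z\rangle\|_{L^\ell}$ for all $\gamma\in\mathcal H$.

We conclude with the argument for Grothendieck's theorem on subspaces of $L^\infty$ [16]. Interpolation between $L^2$ and $L^\infty$ gives $\|\gamma\|_\infty\le C'\|\langle\gamma,Z\rangle\|_{L^2}$. Suppose that $\langle\gamma_1,Z\rangle,\ldots,\langle\gamma_N,Z\rangle$ are orthonormal in $L^2$. Applying the bound to their linear combinations gives $\sum_i\langle\gamma_i,z\rangle^2\le C'^2$ for all $z\in K$. Taking expectations yields $N\le C'^2$, so $D<\infty$. ∎

### D. Proof of Theorem 8

By Theorems 4 and 7, a generic $\beta$ has $\dim\mathcal E(\beta)\ge H+1$. Fix such a $\beta$ and $e\in\{1,2\}$. With $\Phi$ the standard normal distribution function, put

$$\mu(c)=\mathbb E[Z1\{Y\le c\}]=\mathbb E\Big[Z\,\Phi\Big(\frac{c-\langle\beta,Z\rangle}{\sigma}\Big)\Big].\tag{D.1}$$

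These vectors have closed span $(\ker\Gamma)^\perp$, whose dimension is at least $H+1$ by Proposition 3(ii). Each function $c\mapsto\langle\gamma,\mu(c)\rangle$ is real analytic. Hence a subspace of dimension at most $H$ contains $\mu(c)$ for only countably many $c$.

Since $\Sigma$ is injective, the space

$$U=\{v:\Sigma^ev\in\operatorname{span}(\Sigma\beta,\Sigma^{e+1}\beta)\}$$

has dimension at most two. Choose the cut points one at a time and apply Fubini's theorem. For almost every choice, $\mu(c_1),\ldots,\mu(c_{H-1})$ are independent modulo $U$. Let $V$ be their span, and put

$$w_\theta=\Sigma\{\theta\Sigma^e+(1-\theta)I\}\beta,\qquad0\le\theta\le1.$$

If $w_\theta=\Sigma^ev$ with $v\in V$, then $v\in U\cap V=\{0\}$. This is impossible because $\langle w_\theta,\beta\rangle>0$. By compactness,

$$\eta:=\min_\theta\operatorname{dist}(w_\theta,\Sigma^eV)>0.\tag{D.2}$$

The range of $\widehat\Gamma$ lies in the span $\widehat V$ of the vectors

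$$\widehat\mu_j=\frac1n\sum_{i=1}^n(Z_i-\overline Z)1\{Y_i\le c_j\},\qquad j=1,\ldots,H-1.$$

Almost surely, all $Z_i$ lie in $K$, $\widehat\mu_j\to\mu(c_j)$, and $\widehat\Sigma\to\Sigma$ in norm. The vectors $\Sigma\widehat\Sigma^{e-1}\widehat\mu_j$ then converge to a basis of $\Sigma^eV$. The corresponding orthogonal projections converge in norm, so

$$\min_\theta\operatorname{dist}(w_\theta,\Sigma\widehat\Sigma^{e-1}\widehat V)\to\eta.\tag{D.3}$$

Let $s>0$, $\theta=1/(1+s)$, and $\widehat\beta\in\operatorname{range}\widehat T_s^{(e)}$. By (9),

$$\widehat w:=\Sigma\{\theta\widehat\Sigma^e+(1-\theta)I\}\widehat\beta\in\Sigma\widehat\Sigma^{e-1}\widehat V.$$

We have $\Sigma\gamma=\mathbb E[Z\langle Z,\gamma\rangle]$ and $\widehat\Sigma\gamma=n^{-1}\sum_i(Z_i-\overline Z)\langle Z_i,\gamma\rangle$. Both have norm at most a constant times $\|\gamma\|_\infty$. Therefore

$$\|\widehat w-w_\theta\|\le C\|\widehat\beta-\beta\|_\infty+\|\Sigma(\widehat\Sigma^e-\Sigma^e)\beta\|,\tag{D.4}$$

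where $C$ depends only on $M$. The last term tends to zero and involves neither $s$ nor $\widehat\beta$. Combining (D.3) and (D.4) proves (11) with $\delta=\eta/C$, taking the smaller value over $e=1,2$. ∎

### E. Proof of Proposition 10

Identify $\beta\in\mathcal H$ with the function $x\mapsto\langle\beta,\phi(x)-\mathbb E\phi(X)\rangle$. Then $\mathcal H$ is the space of polynomials of degree at most $m$ with mean zero under $P$.

For generic $\beta$, the $p$ partial derivatives have degree $m-1$. Their zero sets in complex projective space meet transversally in finitely many points, none at infinity. Indeed, these conditions are Zariski open and hold for the centered version of $\sum_i(x_i^m/m-x_i)$.

(i) Let $f$ be a field orthogonal to all the fields $g_j$ in (B.8). For $x\in\mathbb R^p$ and a polynomial $u$ having only terms of degrees $2,\ldots,m$, put

$$\beta_{u,x}=u(\cdot-x)-\mathbb Eu(X-x).$$

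If $x$ is interior to the support of $P$ and $u$ is close to $-|\cdot|^2$, then $x$ is the unique maximizer of $\beta_{u,x}$ on that support. By Lemma B.1(i), the polynomial $f(\beta_{u,x})$ vanishes at $x$. This is a polynomial identity in $(u,x)$ on an open set, so it holds for all complex $(u,x)$. Hence $f(\beta)$ vanishes at every complex critical point of $\beta$.

The Noether–Lasker theorem [20] states that if $p$ hypersurfaces of $\mathbb P^p$ meet transversally in finitely many points, then their equations generate the homogeneous ideal of those points. For generic $\beta$, it gives

$$f(\beta)=\sum_{i=1}^pa_i(x)\frac{\partial\beta}{\partial x_i},\qquad\deg a_i\le1.\tag{E.1}$$

Such polynomials form a space of dimension at most $p(p+1)$. The fields $g_j$ have rank $r_1$ over the rational functions, so there are $D-r_1$ fields $f$ as above with generically independent values. Thus $D-r_1\le p(p+1)$.

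(ii) Suppose that $\gamma(X)$ is almost surely a Borel function of $\beta(X)$. Then $(\beta(X),\gamma(X))$ has no density in the plane. It follows that $\nabla\beta\wedge\nabla\gamma$ vanishes identically, since otherwise the map $(\beta,\gamma)$ would be a submersion almost everywhere. Hence $\nabla\gamma=\lambda\nabla\beta$ for a rational function $\lambda$. The partial derivatives of a generic $\beta$ have finitely many common zeros and $p\ge2$, so they have no common factor. Therefore $\lambda$ is a polynomial, and comparison of degrees shows that it is constant. Both functions are centered, so $\gamma=\lambda\beta$. ∎
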